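# A Short Proof of the Central Limit Theorem for Pathwise Estimators of Probability Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Liu (2010) showed that their pathwise estimator of a probability sensitivity is asymptotically normal, under local smoothness and moment conditions, for independent observations and for stationary observations whose mixing coefficients satisfy $\sum_k\sqrt{\phi(k)}<\infty$. Their proof for dependent observations rests on Utev's central limit theorem for mixing arrays. We give a short, self-contained proof under the same hypotheses that quotes no central limit theorem. Two telescoping sums show that the error in the normal approximation of the characteristic function is nearly subadditive over adjacent blocks, and Taylor's formula does the rest. The steady-state theorem presupposes that the normalized variance converges. We prove a normal approximation that does not need this, and show by example that the convergence does not follow from the other hypotheses.

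*Subject classifications:* simulation: sensitivity estimation; probability: limit theorems, mixing sequences.

## 1. Introduction

A simulation that estimates the probability of a default or of a long wait can often also estimate the derivative of that probability with respect to a model parameter. Error bars for such an estimate require a central limit theorem. For terminating simulations the observations are independent and identically distributed (i.i.d.), and the theorem is routine. For steady-state simulations the observations are dependent, and this is where the work lies.

Hong and Liu (2010) proposed an estimator that averages pathwise derivatives over a shrinking window around the threshold. Their main result is its asymptotic normality: Theorem 5 of their paper for $\phi$-mixing output, and Theorem 3 for the i.i.d. case. Because the window shrinks, the summands form a triangular array. They verify the Lindeberg condition for this array and invoke the general theorem of Utev (1990), which handles the dependence.

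Several other methods apply to dependent arrays. Martingale approximation, used by Merlevède et al. (2018) for $\rho$-mixing arrays and by Janson (2021) for $m$-dependent arrays, requires a martingale central limit theorem and control of the quadratic variation. Neumann (2013) uses a variant of Lindeberg's method that compares the sum with a sum of dependent Gaussian variables. Bardet et al. (2008) give a very short argument for the case in which dependence does not affect the limiting variance. Their application to kernel estimators assumes bounded joint densities, which are not assumed here. Bernstein's method separates long blocks by gaps, and must then estimate both the discarded terms and the tails of the long block sums.

The work closest to ours in method is that of Newman (1980) on associated variables. He uses adjacent blocks of a fixed length and an inequality for their joint characteristic function. Arab and Oliveira (2017) follow the same scheme under an assumed covariance inequality for Lipschitz functions. We borrow this scheme. We also borrow the device of telescoping a function of a partial sum, which is familiar from Lindeberg's method for mixing sequences (Rio 1995).

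Our observation is that a Newman-type inequality follows at once from the mixing condition if one exponential is telescoped forward and the other backward. The proof then needs no gaps, truncation, or martingales, and its only bound on a higher moment of a sum is Minkowski's inequality. The only result on weak convergence that it uses is Lévy's continuity theorem. We claim the simpler proof, not a new limit theorem for mixing arrays.

In §2 we give the setting and the elementary moment estimates. We treat terminating simulations in §3 and steady-state simulations in §4, where Lemma 1 replaces Utev's theorem. An example with oscillating variance is in §5, and §6 concludes.

## 2. Background

The calculations in this section are standard. They are included so that no result of Hong and Liu (2010) is taken for granted.

### 2.1. A Formula for the Probability Sensitivity

Let $L(\theta)$ be a random performance, with $\theta$ in an open set $\Theta\subset\mathbb R$. Let $F(t,\theta)=\Pr\{L(\theta)\le t\}$ and $p_y(\theta)=F(y,\theta)$. We fix $y$ and $\theta$ and wish to estimate $p_y'(\theta)$.

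**Assumption 1.** *The derivative $L'(\theta)$ exists with probability 1, and there is an integrable $\mathcal K$ such that $|L(\theta+\Delta)-L(\theta)|\le\mathcal K|\Delta|$ for all $\Delta$ in a neighborhood of $0$.*

**Assumption 2.** *The function $F$ is $\mathcal C^1$ at $(y,\theta)$; that is, its partial derivatives exist near that point and are continuous at it.*

Write $L=L(\theta)$ and $D=L'(\theta)$, and let
$$h(t)=\mathrm E[D\,1_{\{L\le t\}}],\qquad h_r(t)=\mathrm E[|D|^r1_{\{L\le t\}}].$$

By Assumption 2, $L$ has no atoms near $y$, and $\partial_\theta F$ is bounded near $(y,\theta)$. For $s<t$ near $y$, let $w(x)=\int_s^t1_{\{x\le v\}}\,dv$. This function is 1-Lipschitz, and $w'(x)=-1_{\{s<x<t\}}$ for $x\ne s,t$. Fubini's theorem gives $\mathrm E[w(L(\theta))]=\int_s^tF(v,\theta)\,dv$. We differentiate in $\theta$ by dominated convergence, using $\mathcal K$ on the left and the bound on $\partial_\theta F$ on the right, and obtain
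$$-[h(t)-h(s)]=\int_s^t\partial_\theta F(v,\theta)\,dv.$$
The integrand is continuous at $v=y$, which proves the following identity.

**Theorem 1 (Hong 2009).** *Under Assumptions 1 and 2, $h$ is differentiable at $y$ and $p_y'(\theta)=-h'(y)$.*

### 2.2. The Estimator and Its Moments

Throughout the paper, $(L_j,D_j)$, $j\ge1$, is a stationary sequence of copies of $(L,D)$, and $\delta_n>0$ satisfies $\delta_n\to0$ and $n\delta_n\to\infty$. The estimator of Hong and Liu is
$$\bar M_n=-\frac1{2n\delta_n}\sum_{j=1}^nZ_j,\qquad Z_j=D_j1_{\{y-\delta_n\le L_j\le y+\delta_n\}}.$$
Let $[n]=\{1,\dots,n\}$. Suppressing the dependence on $n$, we put
$$X_j=-\frac{Z_j-\mathrm EZ_j}{\sqrt{2n\delta_n}},\qquad S_J=\sum_{j\in J}X_j\quad(J\subset[n]).$$
The normalized error is then
$$T_n:=\sqrt{2n\delta_n}\,[\bar M_n-p_y'(\theta)]=S_{[n]}+b_n,\tag{1}$$
where $b_n=\sqrt{2n\delta_n}\,[\mathrm E\bar M_n-p'_y(\theta)]$. Its variance is $\sigma_n^2:=\operatorname{Var}(S_{[n]})=2n\delta_n\operatorname{Var}(\bar M_n)$.

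For large $n$ we have $\mathrm EZ_1=h(y+\delta_n)-h(y-\delta_n)$, so $\mathrm E\bar M_n\to p_y'(\theta)$ by Theorem 1. If $h'''(y)$ exists, Taylor's formula gives $\mathrm E\bar M_n=p_y'(\theta)-h'''(y)\delta_n^2/6+o(\delta_n^2)$. If also $n\delta_n^5\to a\in[0,\infty)$, then
$$b_n\to b:=-\frac{\sqrt{2a}}6h'''(y).\tag{2}$$

Likewise, $\mathrm E|Z_1|^r=2\delta_nh_r'(y)+o(\delta_n)$ whenever $h_r$ is differentiable at $y$. Because $\mathrm EZ_1=O(\delta_n)$, differentiability of $h_2$ at $y$ gives
$$n\mathrm EX_1^2=\frac{\operatorname{Var}(Z_1)}{2\delta_n}\to h_2'(y).\tag{3}$$
Suppose that $h_{2+\gamma}$ is also differentiable at $y$ for some $\gamma>0$, and let $q=\min(2+\gamma,3)$. Then $\mathrm E|Z_1|^q\le\mathrm EZ_1^2+\mathrm E|Z_1|^{2+\gamma}=O(\delta_n)$, so
$$n\mathrm E|X_1|^q\le\frac{2^qn\,\mathrm E|Z_1|^q}{(2n\delta_n)^{q/2}}=O\big((n\delta_n)^{1-q/2}\big)\to0.\tag{4}$$

## 3. The Estimator in Terminating Simulations

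Fix $u\in\mathbb R$. For $J\subset[n]$, define
$$\psi(J)=\mathrm Ee^{iuS_J},\qquad g(J)=e^{-u^2\operatorname{Var}(S_J)/2},\qquad \varepsilon(J)=|\psi(J)-g(J)|.$$
For both types of simulation, the task is to show that $\varepsilon([n])\to0$.

We first bound $\varepsilon(J)$ without using independence. Since $2<q\le3$, for all real $x$,
$$|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^q,$$
$$|e^{-x^2/2}-1+x^2/2|\le\min(x^2,x^4)\le|x|^q.$$
Take $x=uS_J$ in the first line and $x=u\|S_J\|_2$ in the second, where $\|\cdot\|_r$ is the $L^r$ norm. Because $\mathrm ES_J=0$ and $\|S_J\|_2\le\|S_J\|_q$, both $\psi(J)$ and $g(J)$ lie within $|u|^q\|S_J\|_q^q$ of $1-u^2\operatorname{Var}(S_J)/2$. By Minkowski's inequality,
$$\varepsilon(J)\le2|u|^q|J|^q\,\mathrm E|X_1|^q.\tag{5}$$
Also, because $|\psi|\le1$ and $|g|\le1$,
$$|\psi(I)\psi(J)-g(I)g(J)|\le\varepsilon(I)+\varepsilon(J).\tag{6}$$

If the observations are independent, $\psi$ and $g$ are multiplicative over disjoint sets, so $\varepsilon$ is subadditive by (6). Then $\varepsilon([n])\le n\,\varepsilon(\{1\})\to0$ by (4) and (5), and $\sigma_n^2\to h_2'(y)$ by (3). With (1), (2), and Lévy's continuity theorem, this proves Theorem 3 of Hong and Liu (2010).

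**Theorem 2.** *Let the observations be i.i.d. Suppose that Assumptions 1 and 2 hold, that $h_2$ and $h_{2+\gamma}$ are differentiable at $y$ for some $\gamma>0$, that $h'''(y)$ exists, and that $n\delta_n^5\to a\in[0,\infty)$. Then $T_n\Rightarrow b+\sqrt{h_2'(y)}\,N(0,1)$.*

## 4. The Estimator in Steady-State Simulations

Let $\mathcal F_s$ and $\mathcal G_s$ be the $\sigma$-algebras generated by the observations $(L_j,D_j)$ with $j\le s$ and with $j\ge s$, respectively. Let
$$\phi(k)=\sup\{|\Pr(B\mid A)-\Pr(B)|:\ s\ge1,\ A\in\mathcal F_s,\ \Pr(A)>0,\ B\in\mathcal G_{s+k}\}.$$

**Assumption 3.** $\sum_{k\ge1}\sqrt{\phi(k)}<\infty$.

Write $\rho_k=2\sqrt{\phi(k)}$, and let $\operatorname{Cov}(U,V)=\mathrm E[UV]-\mathrm EU\,\mathrm EV$ for complex $U$ and $V$. Mixing enters only through the classical inequality (Billingsley 1968, p. 170)
$$|\operatorname{Cov}(U,V)|\le\rho_k\|U\|_2\|V\|_2,\qquad U\in L^2(\mathcal F_s),\ V\in L^2(\mathcal G_{s+k}).\tag{7}$$

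We recall its proof, which applies equally to complex variables. By approximation, we may take $U=\sum_\alpha x_\alpha1_{A_\alpha}$ and $V=\sum_\beta z_\beta1_{B_\beta}$, with finite partitions from the two $\sigma$-algebras. Let $d_{\alpha\beta}=\Pr(A_\alpha\cap B_\beta)-\Pr(A_\alpha)\Pr(B_\beta)$. Grouping the terms by sign gives $\sum_\beta|d_{\alpha\beta}|\le2\phi(k)\Pr(A_\alpha)$, and clearly $\sum_\alpha|d_{\alpha\beta}|\le2\Pr(B_\beta)$. Now apply the Cauchy–Schwarz inequality, with weights $|d_{\alpha\beta}|$, to $\operatorname{Cov}(U,V)=\sum_{\alpha,\beta}x_\alpha z_\beta d_{\alpha\beta}$.

### 4.1. Consistency of $\bar M_n$

By (3) and (7), $\sigma_n^2\le n\mathrm EX_1^2\,(1+2\sum_k\rho_k)=O(1)$. Hence $\operatorname{Var}(\bar M_n)=\sigma_n^2/(2n\delta_n)\to0$. Since $\mathrm E\bar M_n\to p_y'(\theta)$, we obtain consistency, including the i.i.d. case.

**Theorem 3.** *If Assumptions 1–3 hold and $h_2$ is differentiable at $y$, then $\bar M_n\to p_y'(\theta)$ in mean square, and hence in probability.*

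### 4.2. Asymptotic Normality of $\bar M_n$

Under dependence, $\varepsilon$ remains subadditive over adjacent blocks up to a small error.

**Lemma 1.** *Let $I=\{1,\dots,s\}$ and $J=\{s+1,\dots,t\}$, with $|J|\le m$. Then*
$$\varepsilon(I\cup J)\le\varepsilon(I)+\varepsilon(J)+2u^2C,\qquad\text{where } C=\mathrm EX_1^2\sum_{k\ge1}\min(k,m)\rho_k.$$

*Proof.* Telescope forward on $I$ and backward on $J$:
$$e^{iuS_I}=1+\sum_{j\in I}U_j,\qquad U_j=e^{iu(X_1+\dots+X_{j-1})}\,(e^{iuX_j}-1),$$
$$e^{iuS_J}=1+\sum_{l\in J}V_l,\qquad V_l=(e^{iuX_l}-1)\,e^{iu(X_{l+1}+\dots+X_t)}.$$
Here $U_j$ is $\mathcal F_j$-measurable and $V_l$ is $\mathcal G_l$-measurable, with $|U_j|\le|uX_j|$ and $|V_l|\le|uX_l|$. At most $\min(k,m)$ pairs $(j,l)\in I\times J$ have $l-j=k$. Therefore, by (7),
$$|\psi(I\cup J)-\psi(I)\psi(J)|=\Big|\sum_{j\in I,\,l\in J}\operatorname{Cov}(U_j,V_l)\Big|\le u^2C.$$
Because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, the same count gives
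$$|g(I\cup J)-g(I)g(J)|\le u^2\Big|\sum_{j\in I,\,l\in J}\operatorname{Cov}(X_j,X_l)\Big|\le u^2C.$$
Adding these two bounds to (6) proves the lemma. $\square$

Now fix $m$, and cut $[n]$ into consecutive blocks of length $m$, the last one possibly shorter. There are at most $n/m$ cuts, and the blocks satisfy $\sum_J|J|^q\le m^{q-1}n$. We apply Lemma 1 at each cut, from left to right, and (5) to each block. This gives
$$\varepsilon([n])\le2|u|^qm^{q-1}\,n\mathrm E|X_1|^q+2u^2\,n\mathrm EX_1^2\sum_{k\ge1}\min(k/m,1)\,\rho_k.\tag{8}$$
By (3) and (4),
$$\limsup_{n\to\infty}\varepsilon([n])\le2u^2h_2'(y)\sum_{k\ge1}\min(k/m,1)\,\rho_k.$$
As $m\to\infty$, the right-hand side tends to $0$ by Assumption 3 and dominated convergence. Thus $\varepsilon([n])\to0$. With (1), (2), and Lévy's continuity theorem, this proves the main theorem.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, that $h_2$ and $h_{2+\gamma}$ are differentiable at $y$ for some $\gamma>0$, and that $h'''(y)$ exists. If $n\delta_n\to\infty$ and $n\delta_n^5\to a\in[0,\infty)$, then for every $u\in\mathbb R$,*
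$$\mathrm Ee^{iuT_n}-e^{iub-u^2\sigma_n^2/2}\to0.\tag{9}$$
*In particular, whenever the asymptotic variance $\sigma_\infty^2=\lim_n2n\delta_n\operatorname{Var}(\bar M_n)$ exists, whether it is positive or zero,*
$$\sqrt{2n\delta_n}\,[\bar M_n-p_y'(\theta)]\Rightarrow-\frac{\sqrt{2a}}6h'''(y)+\sigma_\infty N(0,1).\tag{10}$$

**Remark 1.** Statement (10) is Theorem 5 of Hong and Liu (2010), together with their Remark 2. Their hypothesis $\sigma_\infty^2>0$ and their conclusion both refer to the same limit $\sigma_\infty^2$. They argue before their Equation (16) that this limit always exists, but that argument shows only that $\sigma_n^2$ is bounded. The example in §5 shows that its existence must be read as part of their hypothesis.

**Remark 2.** Under the hypotheses for (9), if $\liminf_n\sigma_n>0$, then $(T_n-b)/\sigma_n\Rightarrow N(0,1)$ even when $\sigma_n$ does not converge. Indeed, $\sigma_n$ is bounded, so every subsequence has a further subsequence along which $\sigma_n$ has a positive limit, and (9) applies along it.

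## 5. An Example with Oscillating Variance

This section is not needed for the proofs above. It shows that the existence of $\sigma_\infty^2$ cannot be derived from the other hypotheses.

Let $(\xi_j,\alpha_j,\beta_j)$, $j\ge1$, be i.i.d., with $\xi_j$ uniform on $(-1,1)$ and
$$\Pr\{\alpha_j=\alpha,\ \beta_j=\beta\mid\xi_j\}=\tfrac14\big(1+\alpha\beta\cos\log|\xi_j|\big),\qquad\alpha,\beta\in\{-1,1\}.$$
Each of $\alpha_j$ and $\beta_j$, taken alone, is a fair sign independent of $\xi_j$. Let $\eta_j$ be i.i.d. fair bits, independent of these triples. Set
$$(W_j,D_j)=\begin{cases}(\xi_j,\alpha_j)&\text{if }\eta_j=0,\\(\xi_{j+1},\beta_{j+1})&\text{if }\eta_j=1,\end{cases}\qquad L_j(\theta)=W_j+\theta D_j,\quad|\theta|<\tfrac12.$$
This sequence is stationary, and $\phi(k)=0$ for $k\ge2$. For $|t|<1/2$ we have $F(t,\theta)=(1+t)/2$. Take $y=\theta=0$ and $\delta_n=n^{-1/5}$. Near $0$ we have $h(t)=0$ and $h_r(t)=(1+t)/2$, so all the hypotheses for (9) hold, with $b=0$.

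Here $\mathrm EZ_1=0$ and $\mathrm EZ_1^2=\delta_n$. Given $(\eta_1,\eta_2)$, the variables $Z_1$ and $Z_2$ are centered, and they are independent unless $(\eta_1,\eta_2)=(1,0)$. Hence
$$\mathrm E[Z_1Z_2]=\frac14\int_0^{\delta_n}\cos\log v\,dv=\frac{\delta_n}8(\cos\log\delta_n+\sin\log\delta_n).$$
Covariances at longer lags vanish, so
$$\sigma_n^2=\frac12+\frac{n-1}{8n}(\cos\log\delta_n+\sin\log\delta_n).$$
Since $\log\delta_n\to-\infty$ with increments tending to $0$, the upper and lower limits of $\sigma_n^2$ are $1/2\pm\sqrt2/8$. By (9), $\mathrm Ee^{iT_n}$ does not converge. Thus $T_n$ has no limit in distribution, although Remark 2 still applies.

## 6. Conclusions

We have proved the central limit theorem of Hong and Liu under its original hypotheses, starting from the definition of $\phi$-mixing. The steady-state proof is the textbook characteristic-function proof for independent variables with one added step, Lemma 1. That step uses only the covariance inequality (7), so Theorems 3 and 4 remain true when Assumption 3 is replaced by (7) with any summable sequence $\rho_k$.
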